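\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{sketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}

\title{Efficient Equilibria in Non-Separable GSP Beyond Two Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When click-through-rates are not separable, the generalized second price (GSP) auction can be run as a sequence of second price auctions, from the best slot to the worst. Cavallo and Wilkens proved that with two slots, a unique efficient allocation and a suitable tie-breaking rule, this auction has an efficient pure equilibrium without overbidding. They asked whether bid-dependent tie-breaking gives efficient equilibria for more slots. We show that their guarantee extends to three slots and no further. One explicit bid-dependent rule, which does not use the values, works for every three-slot instance with positive values and a unique efficient allocation. For four or more slots there is an open set of instances on which no tie-breaking rule yields an efficient pure equilibrium without overbidding. For five or more, there are instances on which overbidding does not help either. Still assuming positive values and a unique efficient allocation, we determine exactly which upper bounds on the decay of click-through-rates make the three-slot guarantee hold under every tie-breaking rule. We also prove such a guarantee for any number of slots when the top slot is the only source of non-separability, the other slot effects are log-convex, and the last two differ enough.
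\end{abstract}

\section{Introduction}

The standard defense of the generalized second price (GSP) auction is that it has an efficient equilibrium, even though it is not truthful \citep{eos,varian}. The argument assumes that click-through-rates are \emph{separable}: each is the product of a factor for the ad and a factor for the slot. This is hard to justify when ads of different formats share a page and lose clicks at different rates as they move down it.

\citet{cw} dropped the assumption. They studied the auction that sells the slots from best to worst, each by a second price auction, using one per-click bid from each advertiser. Their main theorem concerns two slots: if the efficient allocation is unique and ties favor the bidder whose click-through-rate falls most steeply, then an efficient equilibrium without overbidding exists. For three slots they argued that no bid-independent tie-breaking rule guarantees an equilibrium, and they left open what bid-dependent rules can do.

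In this paper we find the number of slots up to which their guarantee can be extended. The answer is three. All our existence results assume positive values and, as theirs does, a unique efficient allocation.

For three slots, we give a single tie-breaking rule under which an efficient equilibrium without overbidding exists for any number of bidders and any click-through-rates (Theorem~\ref{thm:three}). The rule does not use the values. It reads one bit from the bids, for instance the parity of a last digit. Such a device is often unnecessary. If every bidder loses at least half her clicks between slots 2 and 3, or at least $32\%$ at each of the two steps, then every tie-breaking rule works. Theorem~\ref{thm:decay} gives the exact set of decay bounds with this property.

For four or more slots, no tie-breaking rule can guarantee an efficient equilibrium without overbidding, even if it is randomized and knows the values (Theorem~\ref{thm:four}). The counterexamples are separable except for a single click-through-rate, and they survive small perturbations. From five slots on, a variant rules out efficient equilibria with overbidding as well. A positive result for many slots therefore needs some structure. We prove one in which the top slot is non-separable and the remaining slots are separable, with log-convex slot effects and a sufficient drop at the last slot (Theorem~\ref{thm:top}). For two slots these conditions are vacuous, so the conclusion of Cavallo and Wilkens holds under every tie-breaking rule.

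\subsection{Related work}

The closest work is \citet{cw}, from which we take the model and the question. They in turn draw on the view of GSP as a sequence of second price auctions found in \citet{milgrom}. For separable click-through-rates, \citet{eos} and \citet{varian} construct efficient equilibria by a recursion that makes each bidder indifferent to the slot above her. We reuse that recursion, most directly in Theorem~\ref{thm:top}. Our Lemma~\ref{lem:prices} is a strict form of the supporting prices of \citet{ss}.

Several papers ask whether efficient equilibria survive other departures from the standard model. \citet{agv} consider bidders who have a separate value for each slot but submit one bid. \citet{dfp} consider an auctioneer who misspecifies the slot effects. \citet{afm} let a bidder restrict herself to a prefix of the slots and design an auction for that setting. The bidder in Theorem~\ref{thm:four} who has almost no use for the last slot resembles their constrained bidders.

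For non-separable click-through-rates, \citet{st} and \citet{ecls} bound the price of anarchy of greedy position auctions. Such bounds concern the worst equilibrium, whereas we ask whether the best one is efficient. \citet{csw} replace the greedy allocation by an optimal matching and show how to compute prices for it.

Finally, the idea of restoring equilibrium by letting messages from the bidders decide ties appears in \citet{jssz}. The rule in Theorem~\ref{thm:three} is a concrete use of that idea, with a one-bit message carried by the bid itself.

\section{Preliminaries}

There are $m$ slots and $n\ge m$ bidders. Bidder $i$ has value $v_i>0$ per click and click-through-rates $\al_{i,1}\ge\dots\ge\al_{i,m}>0$. Her value for slot $j$ is $w_{i,j}=\al_{i,j}v_i$. An allocation gives the slots to distinct bidders, and is \emph{efficient} if it maximizes their total value.

\begin{definition}[The auction]
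Each bidder $i$ submits a bid $b_i\ge0$, and her \emph{score} for slot $j$ is $\al_{i,j}b_i$. For $j=1,\dots,m$ in turn, slot $j$ goes to a remaining bidder with the highest score for it. She pays the highest score for slot $j$ among the other remaining bidders (zero if there are none) and leaves.
\end{definition}

A bidder's utility is her value for her slot minus her payment, or zero if she wins nothing. An \emph{equilibrium} is a pure Nash equilibrium under complete information. It is \emph{without overbidding} if $b_i\le v_i$ for all $i$. Deviations to all nonnegative bids are always allowed.

\begin{definition}[Tie-breaking]
A \emph{tie-breaking rule} selects the winner when several remaining bidders have the highest score. In general it may use the bids, the click-through-rates, the values and randomness. A \emph{priority rule} uses, for each slot, a ranking of the bidders that is fixed before they bid.
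\end{definition}

Under a randomized rule we call an equilibrium efficient if its allocation is efficient with probability one.

We use two simple facts throughout. First, if $b_i\le v_i$ and $j<k$, then
\begin{equation}\label{eq:shade}
\al_{i,j}b_i-\al_{i,k}b_i\le w_{i,j}-w_{i,k}.
\end{equation}
Second, nobody pays more than her own score. So if bidder $i$ bids $b'\le v_i$ and wins slot $j$ or a better one, then
\begin{equation}\label{eq:secure}
\text{her utility is at least }\al_{i,j}(v_i-b').
\end{equation}

When the efficient allocation is unique, we label the bidders so that it gives slot $i$ to bidder $i$, and we call bidders $m+1,\dots,n$ \emph{losers}. Let $L_j=\max_{\ell>m}w_{\ell,j}$, with $L_j=0$ if $n=m$. For $i<j\le m$ let
\[
D_{ij}=w_{i,i}-w_{i,j},\qquad G_{ji}=w_{j,i}-w_{j,j}.
\]
These are the drop in value when $i$ moves down to slot $j$ and the gain when $j$ moves up to slot $i$.

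\begin{lemma}[Strict supporting prices]\label{lem:prices}
If the efficient allocation is unique, there are $\gamma>0$ and $q_1,\dots,q_m$ such that $L_j\le q_j\le w_{j,j}-\gamma$ for all $j$, and
\[
G_{ji}+\gamma\le q_i-q_j\le D_{ij}-\gamma\qquad\text{for all }i<j\le m.
\]
\end{lemma}

\begin{proof}
Form a digraph on $\{0,1,\dots,m\}$. For distinct $i,j\ge1$ it has an arc $0\to j$ of length $L_j$ and an arc $i\to j$ of length $w_{i,j}-w_{i,i}$. The length of a cycle is the change in welfare from rotating the winners along it, so it is negative.

Given a simple path from $0$ to $j$, give its first slot to the loser who values it most, shift the winners along the path, and drop bidder $j$. (If $n=m$, leave the first slot empty.) This strictly lowers welfare, so the path has length less than $w_{j,j}$.

Now add $\gamma$ to the length of every arc between two slots. For small $\gamma>0$, all cycles remain negative and all simple paths from $0$ to $j$ have length at most $w_{j,j}-\gamma$. Let $q_j$ be the length of a longest such path. Then $q_j\ge L_j$, and $q_j\ge q_i+w_{i,j}-w_{i,i}+\gamma$ for all $i\ne j$, as required.
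\end{proof}

\section{Three slots}\label{sec:three}

A bidder who lowers her bid passes her slot to the runner-up, and may then buy the runner-up's slot cheaply. The difficulty in constructing equilibria is to block all such moves at once. The proofs for this section share one construction. We sketch them here and give them in full in the Appendix.

\subsection{Efficient equilibria}

Table~\ref{tab:three} shows both the obstacle and the way around it.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
bidder&value&$\al_{i,1}$&$\al_{i,2}$&$\al_{i,3}$\\\hline
1, 2, 3&1&1&1&1\\
4&1&0.8&0.4&0.2
\end{tabular}
\caption{Every priority rule fails on this instance, but a bid-dependent rule succeeds.}\label{tab:three}
\end{table}

Suppose bidders 1, 2 and 3 win in that order, in an equilibrium under a priority rule. Keeping bidder 4 out requires $b_3\ge0.2$. Bidder 1 could get some slot by barely outbidding bidder 3, so she pays at most $b_3$, and hence $0.8b_4\le b_3$. But then bidder 3 is the runner-up for slot 2. Bidder 2, who pays $b_3$, would rather step down and pay $0.2b_4$ for slot 3.

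Now take the bids $(0.8,0.8,0.8,1)$, at which everyone ties for slot 1. Let the rule award that slot to bidder 1 at these bids, but to bidder 4 as soon as one of the other three bids less. Stepping down then brings an extra competitor into the lower slots, and the bids are an equilibrium.

In general the rule must recognize such a deviation without knowing the values, and so without knowing who ought to win which slot. One bit per bid turns out to be enough. Fix a set of \emph{marked} numbers such that both the set and its complement are dense in $(0,\infty)$. An example is the set of terminating decimals whose last nonzero digit is odd.

\begin{definition}[Referee rule]
The \emph{referees} of a tie for slot 1 are those bidders who have the highest score for slot 2 among the bidders outside the tie. The referee of a tie for slot 2 is the winner of slot 1. If all referees have marked bids, the slot goes to a tied bidder with the highest score for slot 3. Otherwise it goes to a tied bidder with the lowest score for slot 3. Any remaining choice, including in a tie for slot 3, follows a fixed order of the bidders.
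\end{definition}

\begin{theorem}[Three slots]\label{thm:three}
Under the referee rule, every three-slot instance with a unique efficient allocation has an efficient equilibrium without overbidding. The number of bidders, the click-through-rates and the positive values are otherwise arbitrary.
\end{theorem}

\begin{sketch}
The losers bid truthfully, and bidders 3 and 2 bid enough to protect their slots. This gives an equilibrium without ties, except in two situations. In the first, protecting slot 3 from bidder 2 makes bidder 3 the runner-up for slot 1, which tempts bidder 1 to step down. We then let bidder 2 tie with a loser for slot 2. In the second, protecting slot 3 from bidder 1 makes bidder 3 the runner-up for slot 2, which tempts bidder 2. We then let bidder 1 tie with a loser for slot 1. In both cases the tempted bidder is the referee and her bid is marked. If she steps down, bidder 3 becomes a referee, and her unmarked bid reverses the tie. The displaced winner then keeps the price of slot 3 high.
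\end{sketch}

\subsection{When tie-breaking does not matter}

For $\rho_1,\rho_2\in(0,1]$, let $\mathcal C(\rho_1,\rho_2)$ be the class of three-slot instances that have a unique efficient allocation and satisfy
\[
\al_{i,2}\le\rho_1\al_{i,1}\quad\text{and}\quad\al_{i,3}\le\rho_2\al_{i,2}\qquad\text{for every bidder }i.
\]

\begin{theorem}[Exact decay condition]\label{thm:decay}
If
\begin{equation}\label{eq:decay}
\rho_1\rho_2\le\tfrac12\qquad\text{and}\qquad\rho_2(1+\rho_1\rho_2)\le1,
\end{equation}
then every instance in $\mathcal C(\rho_1,\rho_2)$ has a bid profile without overbidding that is an efficient equilibrium under every tie-breaking rule. If either inequality fails, then some four-bidder instance in $\mathcal C(\rho_1,\rho_2)$ has no efficient equilibrium without overbidding under any priority rule.
\end{theorem}

\begin{sketch}
In the two exceptional situations above, we let the losers shade their bids by a common factor. This lowers the prices of the upper slots, so slot 3 needs less protection. The winners must still outbid the losers' true values, which limits the shading. Condition \eqref{eq:decay} ensures that the temptation to step down disappears before this limit is reached. For the converse we perturb instances with three identical winners and one loser.
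\end{sketch}

For $\rho_1=1$ the condition is $\rho_2\le1/2$. For $\rho_1=\rho_2=\rho$ it is $\rho+\rho^3\le1$, that is, $\rho\le0.6823\ldots$. The case $\rho_1=\rho_2=1$ shows that the referee rule in Theorem~\ref{thm:three} cannot be replaced by a priority rule, even one chosen with knowledge of the values.

\section{Four or more slots}\label{sec:four}

\subsection{Absence of efficient equilibria}

A fourth slot creates an obstacle that has nothing to do with ties. A bidder can threaten a slot two places above her own while being unable to support its price.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c|c}
bidder&value&$\al_{i,1}$&$\al_{i,2}$&$\al_{i,3}$&$\al_{i,4}$\\\hline
1&12&1&0.9&0.4&0.3\\
2&11&1&0.9&0.4&0.3\\
3&4&1&0.9&0.4&0.1\\
4&10&1&0.9&0.4&0.3
\end{tabular}
\caption{No tie-breaking rule gives an efficient equilibrium without overbidding.}\label{tab:four}
\end{table}

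In Table~\ref{tab:four} the efficient allocation gives slot $i$ to bidder $i$. Without overbidding this forces $b_4\le b_3\le4$. Bidder 4 has utility 3, so keeping her out of slot 2 requires $b_2\ge20/3$. Bidder 1 then has utility at most $16/3$. By bidding just above 4 she could get at least $7.2$.

\begin{theorem}[Four or more slots]\label{thm:four}
Let $m\ge4$.
\begin{enumerate}
\item[(a)] Let $1\ge\mu_1>\dots>\mu_m>0$ satisfy $\mu_{m-2}^2>\mu_{m-3}\mu_{m-1}$. There is an $m$-bidder instance with $\al_{i,j}=\mu_j$ for all but one pair $(i,j)$ and with the following property. It and every sufficiently close instance have a unique efficient allocation, but have no efficient equilibrium without overbidding under any tie-breaking rule.
\item[(b)] If $m\ge5$, there is an instance with a unique efficient allocation that has no efficient equilibrium under any tie-breaking rule, even with overbidding.
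\end{enumerate}
\end{theorem}

\begin{proof}
(a) Renumber slots and bidders as $5-m,\dots,4$, so that the hypothesis reads $\mu_2^2>\mu_1\mu_3$. Take a small $\delta>0$. Let $\al_{3,4}=\delta\mu_3$, and let $\al_{i,j}=\mu_j$ otherwise. Set
\[
v_4=1,\qquad v_3=1-\mu_4/\mu_3+\delta<1,
\]
and give the other bidders values in $(1,1+\delta]$ that strictly decrease with their index.

Once the occupant of slot 4 is fixed, the other bidders are best sorted by value. If the occupant is not bidder 3, then bidder 3 gets slot 3, and the unique best such allocation gives slot $i$ to bidder $i$. If the occupant is bidder 3, the best allocation differs from this one by a swap of bidders 3 and 4, which loses $\delta\mu_3(1-v_3)>0$. So the efficient allocation is unique, and it stays the same in nearby instances.

Consider a nearby instance, and let $\theta\ge1$ be the largest ratio $\al_{k,j}/\al_{i,j}$ with $j\le3$. In an efficient equilibrium without overbidding we have $b_3\le\theta b_2$ and $b_4\le\theta b_3\le\theta v_3$, and bidder 1 pays at least $b_2/\theta$ per click.

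Only two bidders remain after slot 2 is sold. So a bidder who strictly outscores two fixed rivals in every slot up to slot 2 wins slot 2 or a better one, however ties are broken. Bidder 4 outscores bidders 2 and 3 with any bid above $\theta^2b_2$. Bidder 1 outscores bidders 3 and 4 with any bid above $\theta^2v_3$. By \eqref{eq:secure},
\begin{equation}\label{eq:four}
\al_{4,4}v_4\ge\al_{4,2}(v_4-\theta^2b_2),\qquad
\al_{1,1}(v_1-b_2/\theta)\ge\al_{1,2}(v_1-\theta^2v_3).
\end{equation}
In the unperturbed instance $\theta=1$. The first inequality gives $b_2\ge1-\mu_4/\mu_2$, and the second then gives
\[
\mu_1(\mu_4/\mu_2+\delta)\ge\mu_2(\mu_4/\mu_3-\delta).
\]
This is false for small $\delta$. So the lower bound that \eqref{eq:four} places on $b_2$ strictly exceeds the upper bound. Both bounds are continuous in the instance, so the same holds nearby.

(b) Take an unperturbed instance from (a) with $m-1$ slots. Add a new top slot $*$ and a new bidder $*$, who has the same value as bidder 3 and the same rates in the old slots. In slot $*$, bidder $*$ has rate $(1+\delta)W$, bidder 3 has rate $W$, and every other bidder has the same rate as in the old top slot. For large $W$, the unique efficient allocation gives slot $*$ to bidder $*$ and is otherwise unchanged. (Dividing all rates by $(1+\delta)W$ makes them probabilities and does not affect the game.)

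In an efficient equilibrium $b_4\le b_3\le b_2$. Bidder $*$ has nonnegative utility, so $b_3\le(1+\delta)v_3$. If she is tied for slot $*$, then she pays her own score, so $b_*\le v_3$.

Let bidder 1 or 4 deviate to a bid that exceeds $v_3$ and the bids of her two rivals from part (a). Of those rivals, only bidder 3 can take slot $*$ ahead of her. That requires a tie with bidder $*$, who then remains with a bid of at most $v_3$ and replaces bidder 3 as an outscored rival. So the deviator still wins slot 2 or a better one.

For bidder 4 this gives $\mu_4\ge\mu_2(1-\max\{b_2,v_3\})$. For small $\delta$ we have $v_3<1-\mu_4/\mu_2$, so again $b_2\ge1-\mu_4/\mu_2$. For bidder 1 it then gives $\mu_1(\mu_4/\mu_2+\delta)\ge\mu_2(1-(1+\delta)v_3)$, which is false for small $\delta$.
\end{proof}

The hypothesis in (a) allows all the ratios $\mu_{j+1}/\mu_j$ to be arbitrarily small. Hence no decay condition like that of Theorem~\ref{thm:decay} suffices for four slots.

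\subsection{A non-separable top slot}

The single irregular rate in Theorem~\ref{thm:four}(a) belongs to the last slot. Irregular rates in the first slot, such as a premium position shown in a different format, can do less harm.

\begin{theorem}[Any number of slots]\label{thm:top}
Let $m\ge2$, and suppose that $\al_{i,j}=\beta_i\mu_j$ for all $i$ and all $j\ge2$. Suppose also that
\begin{enumerate}
\item[(i)] $\mu_j^2\le\mu_{j-1}\mu_{j+1}$ for $3\le j\le m-1$, and
\item[(ii)] if $m\ge3$, then $\al_{i,1}(\al_{i,m-1}-\al_{i,m})\ge\al_{i,m}^2$ for all $i$.
\end{enumerate}
If the efficient allocation is unique, then some bid profile without overbidding is an efficient equilibrium under every tie-breaking rule.
\end{theorem}

\begin{sketch}
The lower slots form a separable auction, in which we use the recursion of \citet{eos} and \citet{varian}. We start it from a shaded bid of the best loser. The new danger is that bidder 1 gives the top slot to some bidder $k$ and takes a slot above that of $k$. Condition (i) rules this out when $k$ is a winner. Together with the shading and (ii), it also does so when $k$ is the loser. The full proof is in the Appendix.
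\end{sketch}

For example, geometric slot effects $\mu_j=\delta^j$ satisfy both conditions whenever $\delta+\delta^{m-1}\le1$, whatever the rates in the top slot are. For $m=2$ the theorem covers every instance with a unique efficient allocation. This does not conflict with the two-slot example in which \citet{cw} show that tie-breaking matters, because that example has two efficient allocations.

\section{Conclusion}

Suppose that slots are sold from best to worst, the efficient allocation is unique, and bidders do not overbid. With two slots, every tie-breaking rule guarantees an efficient equilibrium. With three slots, a suitable bid-dependent rule does, and no priority rule does. With four or more, no rule does. Our results leave several questions open.
\begin{itemize}
\item With exactly four slots, can efficient equilibria be guaranteed if overbidding is allowed?
\item With three slots, is there a value-independent rule that also handles instances with several efficient allocations?
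\item Can a bid-dependent order of sale guarantee efficient equilibria for more slots, still with one bid per advertiser?
\end{itemize}

\section*{Appendix}

\subsection*{Proofs for Section~\ref{sec:three}}

Fix a three-slot instance with a unique efficient allocation, and take $\gamma$ and $q$ from Lemma~\ref{lem:prices}. By that lemma, each of the inequalities
\begin{equation}\label{eq:cycles}
G_{21}<D_{12},\quad G_{32}<D_{23},\quad G_{31}<D_{13},\quad G_{21}+G_{32}<D_{13},\quad G_{31}<D_{12}+D_{23}
\end{equation}
holds with slack at least $2\gamma$. We use \eqref{eq:shade} and \eqref{eq:cycles} freely below.

Let $r=\al_{2,1}/\al_{2,2}$ and $h=rL_2$. Thus $h$ is bidder 2's score for slot 1 when her score for slot 2 is $L_2$, and $h\le L_2+G_{21}\le q_1$. Define
\[
z=\max\{L_3,\ h-D_{13},\ L_2-D_{23},\ L_1-D_{13}\}.
\]
Lemma~\ref{lem:prices} gives $z\le q_3$. The instance has \emph{type} I, II, III or IV according to the first of the four terms that attains the maximum. Fix $\eps\in(0,\gamma/2]$. For types III and IV we have $h<z+D_{13}$, and we also require $h+\eps\le z+D_{13}$.

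\paragraph{Standard profiles.}
Write $a_j=\al_{3,j}b_3$ and $c_j=\al_{2,j}b_2$ for the scores of bidders 3 and 2. A profile is \emph{standard} if it is built as follows.
\begin{enumerate}
\item For some $\lambda\in[0,1]$, every loser $\ell$ bids $\lambda v_\ell$. Put $P_j=\lambda L_j$.
\item Bidder 3 bids so that $b_3\le v_3$, $a_3>L_3$, $a_2\le q_2$ and $a_1\le q_1$. All four conditions hold whenever $L_3<a_3\le z+\eps$.
\item Bidder 2 bids so that $rK<c_1<rK+\eps$, where
\[
M=\max\{P_1,a_1\},\qquad K=\max\{L_2,\ a_2,\ P_3+G_{32},\ M-D_{12}\}.
\]
\item Bidder 1 bids so that $q_1<\al_{1,1}b_1\le w_{1,1}$.
\end{enumerate}
Here $M\le q_1$, $K\le q_2$ and $K<c_2<K+\eps$. Hence $b_2<v_2$ and
\begin{equation}\label{eq:c1}
h<c_1<K+\eps+G_{21}\le q_1.
\end{equation}
So nobody overbids, and bidders 1, 2 and 3 win their slots without ties, at the prices
\[
p_1=\max\{M,c_1\},\qquad p_2=\max\{P_2,a_2\},\qquad p_3=P_3.
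\]
These satisfy $p_j\le q_j$, so the winners have positive utility. We record two more facts. The first follows from \eqref{eq:c1} and the second from step 3.
\begin{equation}\label{eq:K}
K=M-D_{12}\ \Rightarrow\ c_1<M,\qquad\qquad K=L_2\ \Rightarrow\ c_1<h+\eps.
\end{equation}

\begin{lemma}\label{lem:std}
A standard profile is an equilibrium under every tie-breaking rule if it satisfies the following conditions.
\begin{enumerate}
\item[(E1)] $p_1\le a_3+D_{13}$ and $p_2\le a_3+D_{23}$.
\item[(E2)] If $c_1=p_1$, then $p_1\le p_2+D_{12}$.
\item[(E3)] If $a_2=p_2$, then $p_2\le p_3+D_{23}$.
\item[(E4)] If $a_1=p_1$, or if both $c_1=p_1$ and $a_2=p_2$, then $p_1\le p_3+D_{13}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A deviating loser would pay $\al_{1,1}b_1>L_1$, $c_2>L_2$ or $a_3>L_3$ for the three slots. A winner who keeps her slot keeps her price. Bidder $i\in\{2,3\}$ would pay more than $q_1\ge p_i+G_{i1}$ for slot 1, and bidder 3 would pay $c_2>p_3+G_{32}$ for slot 2. Only downward moves remain.

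\emph{Bidder 2 takes slot 3.} If bidder 3 is still present, the price is at least $a_3$, and (E1) applies. Otherwise bidder 3 won slot 2. Then $a_2=p_2$, the price is $p_3$, and (E3) applies.

\emph{Bidder 1 takes slot 2.} If bidder 2 won slot 1, then $c_1=p_1$, the price is $p_2$, and (E2) applies. Otherwise $p_1=M$, and the price is at least $c_2>p_1-D_{12}$.

\emph{Bidder 1 takes slot 3.} If bidder 3 is still present, (E1) applies. Otherwise, since $c_2>p_2$, slots 1 and 2 went to bidders 3 and 2, or to bidders 2 and 3. In either case the hypothesis of (E4) holds and the price is $p_3$.
\end{proof}

\begin{lemma}\label{lem:easy}
Every instance of type I or II has a standard profile satisfying (E1)--(E4).
\end{lemma}

\begin{proof}
Take $\lambda=1$ in both cases.

For type I, choose $b_3$ so that $a_2=L_3+G_{32}+\eps$. This is less than $w_{3,2}$, so $b_3<v_3$, $a_3\ge L_3+\eps$ and $a_1\le L_3+G_{31}+\eps$. The conditions of step 2 follow. Since $z=L_3$, we have $p_2=\max\{L_2,a_2\}\le L_3+D_{23}$. This gives (E3) and the second half of (E1).

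We also have $M\le L_3+D_{13}$, which settles the other conditions if $c_1<p_1$. If $c_1=p_1$, then $K=p_2$ by \eqref{eq:K}, and \eqref{eq:c1} gives (E2). If moreover $p_2=a_2$, then $p_1<L_3+G_{32}+G_{21}+2\eps\le L_3+D_{13}$, which gives (E1) and (E4). If instead $p_2=L_2>a_2$, then $p_1<h+\eps\le a_3+D_{13}$, which gives (E1). In this last case (E4) has content only if $p_1=a_1$, and $a_1\le L_3+D_{13}$.

For type II, take $a_3=z+\eps$, where $z=h-D_{13}$. Then $a_1\le z+\eps+G_{31}<h<c_1$. Both $a_2$ and $L_3+G_{32}$ are at most $z+\eps+G_{32}<h-G_{21}\le L_2$. So (E3) and (E4) are vacuous, and $p_2=L_2\le z+D_{23}$. If $c_1<p_1$, then $p_1=L_1\le z+D_{13}$. If $c_1=p_1$, then \eqref{eq:K} gives $K=L_2$ and $p_1<h+\eps\le\min\{a_3+D_{13},\,L_2+D_{12}\}$. So (E1) and (E2) hold.
\end{proof}

For types III and IV we use a family of profiles. Given $t\in[L_3,z]$, a \emph{$t$-profile} is a standard profile with $t<a_3\le t+\eps$ in which $\lambda$ is determined by
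\[
P_2=t+D_{23}\quad\text{(type III)},\qquad\qquad P_1=t+D_{13}\quad\text{(type IV)}.
\]
In both cases $\lambda\in[0,1]$, and $\lambda=1$ when $t=z$. Every $t$-profile satisfies
\begin{equation}\label{eq:a}
a_1\le t+\eps+G_{31},\qquad \max\{a_2,\,P_3+G_{32}\}\le t+\eps+G_{32}.
\end{equation}

\begin{lemma}\label{lem:III}
In an instance of type III, a $t$-profile satisfies (E1)--(E4) if both of the following hold:
\begin{enumerate}
\item[(a)] $t=z$ or $h\le a_1$;
\item[(b)] $a_1<p_1$ or $a_1\le P_3+D_{13}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:a}, both $a_2$ and $P_3+G_{32}$ are less than $P_2\le L_2$. So $p_2=t+D_{23}>a_2$. This gives (E3) and the second half of (E1), and it reduces (E4) to (b).

Next, $P_1-P_2\le L_1-L_2\le D_{13}-D_{23}$, because $L_1-D_{13}\le z=L_2-D_{23}$. With \eqref{eq:a} this gives $M\le t+D_{13}$, so we are done if $c_1<p_1$. If $c_1=p_1$, then $K=L_2$ and $p_1<h+\eps$ by \eqref{eq:K}. It therefore suffices to show that
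\[
h+\eps\le\min\{t+D_{13},\ t+D_{23}+D_{12}\}.
\]
If $t=z$, this follows from the choice of $\eps$ and from $h\le L_2+G_{21}$. If $h\le a_1$, it follows from \eqref{eq:a}.
\end{proof}

In an instance of type IV, call $t\in[L_3,z]$ \emph{admissible} if $P_1\ge h+\eps$ and $P_2\le t+D_{23}$. The admissible values form a closed set that contains $z$.

\begin{lemma}\label{lem:IV}
In an instance of type IV, a $t$-profile with admissible $t$ has $\max\{a_1,c_1\}<P_1$ and satisfies (E1), (E2) and (E4).
\end{lemma}

\begin{proof}
By \eqref{eq:a}, $a_1<P_1$, so $M=P_1$. If $K$ equals $L_2$ or $M-D_{12}$, then $c_1<P_1$ by \eqref{eq:K}. Otherwise \eqref{eq:c1} and \eqref{eq:a} give $c_1<t+2\eps+G_{32}+G_{21}<P_1$. So (E2) and (E4) are vacuous and $p_1=t+D_{13}$. Finally, $a_2$ and $P_2$ are both at most $t+D_{23}$, so (E1) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Lemmas~\ref{lem:std} and~\ref{lem:easy} cover types I and II. For the other types we start from a $z$-profile, in which the losers bid truthfully. Each of $b_3$, $b_2$ and $b_1$ is chosen in turn from an interval of positive length, so each can be made marked or unmarked as we please.

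\medskip\noindent\emph{Type III.} Make $b_1$ marked and $b_3$ unmarked. If $a_1<p_1$, Lemmas~\ref{lem:III} and~\ref{lem:std} finish the proof. So suppose $a_1=p_1$, and lower $b_2$ until $c_2=L_2$. Now
\[
c_1=h<a_1,\qquad a_2<L_2,\qquad c_3\ge L_2-D_{23}=z>L_3.
\]
Bidder 2 ties for slot 2 with at least one loser. The referee is bidder 1, so bidder 2 wins the tie. The allocation is efficient, the prices are $a_1$, $L_2$ and $L_3$, and all utilities are nonnegative.

Consider a deviator other than bidder 1. Slot 1 costs more than $q_1$ and is unprofitable as in Lemma~\ref{lem:std}. If she does not take it, bidder 1 does. Slot 2 then costs $L_2$. This offers no gain to bidder 2 or to a loser, nor to bidder 3, since $L_2>L_3+G_{32}$. If bidder 2 or a loser takes slot 3, then bidder 3 is still present, because $a_2<L_2$. The price is then at least $a_3>z=L_2-D_{23}>L_3$, so there is no gain. If bidder 3 deviates and keeps slot 3, then either bidder 2 or all the losers are present, and she still pays at least $L_3$.

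Now let bidder 1 deviate. Slot 1 still costs $a_1$. If she gives it up, it goes to bidder 3 or to a loser. Bidder 2 is then present for slot 2, which costs at least $L_2$. We claim that slot 3 costs at least $z$. If a loser won slot 1, then bidder 3 cannot win slot 2, since $a_2<c_2$, so she is present for slot 3. If bidder 3 won slot 1, then the referee's bid is unmarked. Bidder 2 loses the tie for slot 2, since $c_3>L_3$, and is present for slot 3. This proves the claim. By \eqref{eq:a}, $a_1\le\min\{L_2+D_{12},\,z+D_{13}\}$, so bidder 1 gains from neither slot.

\medskip\noindent\emph{Type IV.} Make $b_2$ marked and $b_3$ unmarked. If (E3) holds, Lemmas~\ref{lem:IV} and~\ref{lem:std} finish the proof. So suppose $a_2\ge L_2$ and $a_2>L_3+D_{23}$. Then $c_3\ge c_2-D_{23}>L_3$.

Lower $b_1$ until $\al_{1,1}b_1=L_1$. Bidder 1's score for slot 3 is then at least $L_1-D_{13}=z>L_3$. She ties for slot 1 with at least one loser, while bidders 2 and 3 are outside the tie by Lemma~\ref{lem:IV}. Bidder 2 is the only referee, so bidder 1 wins the tie. The allocation is efficient, the prices are $L_1$, $a_2$ and $L_3$, and all utilities are nonnegative. We go through the slots that a deviator might win.

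Slot 1 costs $L_1$ to any deviator. This offers no gain to bidder 1 or to a loser. It offers none to bidder 2 or 3 either, since $L_1=z+D_{13}$ exceeds both $a_2+G_{21}$ and $L_3+G_{31}$. If the deviator does not take slot 1, it goes to bidder 1 or to a loser. So bidders 2 and 3 are both present for slot 2.

Slot 2 therefore costs bidder 2 at least $a_2$. It costs any other deviator at least $c_2>\max\{L_2,\,L_3+G_{32},\,L_1-D_{12}\}$. Nobody gains.

For slot 3 there are three cases.
\begin{itemize}
\item The deviator is bidder 1 or a loser. Bidder 3 is still present, since $a_2<c_2$. The price is at least $a_3>L_1-D_{13}>L_3$, so there is no gain.
\item The deviator is bidder 3. Either all the losers are present or one of bidders 1 and 2 is. In both cases she pays at least $L_3$.
\item The deviator is bidder 2. If bidder 1 or 3 is present, the price is at least $z$, and $z\ge a_2-D_{23}$ by \eqref{eq:a}, so there is no gain. Otherwise bidder 1 won slot 1 and bidder 3 won slot 2. Then bidder 2's new score for slot 2 is at most $a_2$. As $a_2\ge L_2$, bidder 3 was a referee of the tie for slot 1. Her bid is unmarked, so that slot went to a tied bidder with the lowest score for slot 3. The tie contains a loser, so this is not bidder 1, a contradiction.\qedhere
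\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
\emph{Sufficiency.} Assume \eqref{eq:decay}. By Lemmas~\ref{lem:std} and~\ref{lem:easy}, it is enough to find, for types III and IV, a $t$-profile satisfying (E1)--(E4). We always take $a_3=t+\eps$. Put
\[
A=1/\rho_1-1,\qquad B=1/\rho_2-1,\qquad y=1-\lambda,\qquad Z=w_{3,3}-a_3.
\]
Condition \eqref{eq:decay} says that $(1+A)(1+B)\ge2$ and $B\ge\rho_1\rho_2$. We have $L_2\le\rho_1L_1$ and $L_3\le\rho_2L_2$. Also $Z>z-t$, because $z+\eps<w_{3,3}$. The identity $a_j=a_3+G_{3j}-ZG_{3j}/w_{3,3}$ for $j=1,2$ sharpens \eqref{eq:a} to
\begin{equation}\label{eq:sharp}
a_1\le t+\eps+G_{31}-Z,\qquad a_2\le t+\eps+G_{32}-BZ.
\end{equation}

For type III we have $Z>z-t=yL_2\ge yL_3$. If $a_1\ge h$ at $t=L_3$, take $t=L_3$. Then \eqref{eq:sharp} gives $a_1\le\lambda L_3+\eps+G_{31}\le P_3+D_{13}$, and Lemma~\ref{lem:III} applies. If $a_1\le h$ at $t=z$, take $t=z$. If neither holds, continuity gives a $t$ with $a_1=h$. In these last two cases $a_1\le h<c_1\le p_1$, so Lemma~\ref{lem:III} applies again.

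For type IV we have $Z>z-t=yL_1$. Take the least admissible $t$. By Lemma~\ref{lem:IV}, only (E3) needs proof. By minimality, one of three constraints is tight.

If $P_2=t+D_{23}$, then $a_2<P_2$ and (E3) is vacuous.

If $t=L_3$, then $BZ\ge\rho_1\rho_2\,yL_1\ge yL_3$. So \eqref{eq:sharp} gives $a_2\le\lambda L_3+\eps+G_{32}\le P_3+D_{23}$, and (E3) holds.

Finally, let $P_1=h+\eps$. We show that $a_2<P_2$, so that (E3) is vacuous. Suppose not, and put $Y=yL_2\ge0$ and $X=w_{2,2}-L_2>0$. By \eqref{eq:sharp},
\begin{equation}\label{eq:star}
L_2-Y\le t+\eps+G_{32}-BZ.
\end{equation}
We bound $t$ in two ways. First, $t=h+\eps-D_{13}$, where $h=L_2+G_{21}-XG_{21}/w_{2,2}\le L_2+G_{21}-AX$. Substituting in \eqref{eq:star} gives
\[
Y>AX+BZ.
\]
Second, $t=z-yL_1\le q_3-(1+A)Y$, and $q_3+\eps+G_{32}\le q_2<L_2+X$. Substituting in \eqref{eq:star} gives
\[
X>AY+BZ.
\]
Since $Z>yL_1\ge(1+A)Y$, these combine to $Y>\big(A^2+(1+A)^2B\big)Y$. This is impossible, because
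\[
A^2+(1+A)^2B=1+(1+A)\big((1+A)(1+B)-2\big)\ge1.
\]

\medskip\noindent\emph{Necessity.} Consider four bidders and a priority rule. Take an equilibrium without overbidding that gives slot $j$ to bidder $j$ for $j\le3$. The utilities are $u_j=w_{j,j}-\max_{k>j}\al_{k,j}b_k\ge0$ for $j\le3$, and $u_4=0$. We claim that
\begin{align}
&u_i\ge w_{i,j}-\al_{j,j}b_j\quad\text{for all }i\ne j,\label{eq:N1}\\
&\al_{3,2}b_3\le\al_{4,2}b_4\quad\text{or}\quad u_2\ge w_{2,3}-\al_{4,3}b_4.\label{eq:N2}
\end{align}
In proving either bound on a utility, we may assume that its right-hand side is positive.

For \eqref{eq:N1}, let $i$ bid slightly more than $\al_{j,j}b_j/\al_{i,j}$. As long as she has not won, her rivals for slot $k$ all lie in $\{k,\dots,4\}$. This follows by induction: under a priority rule, if bidder $k$ is one of those rivals, she beats the others for slot $k$ just as she did before. So no rival for slot $j$ scores more than $\al_{j,j}b_j$. Hence $i$ wins slot $j$ or a better one, and \eqref{eq:secure} applies.

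For \eqref{eq:N2}, suppose the first alternative fails, and let bidder 2 bid slightly more than $\al_{4,3}b_4/\al_{2,3}$. Unless she wins earlier, slots 1 and 2 go to bidders 1 and 3, and she wins slot 3. Again \eqref{eq:secure} applies.

Now let all four values be 1, and give bidders 1, 2 and 3 the rates $(\mu_1,\mu_2,\mu_3)=(1,\rho_1,\rho_1\rho_2)$. We choose rates for bidder 4 so that no $b\in[0,1]^4$ satisfies both \eqref{eq:N1} and \eqref{eq:N2}. Let $\kappa<1$ be close to 1, and write $\zeta=1-b_3$. Note that $u_2\le\mu_2\zeta$, and that \eqref{eq:N1} with $(i,j)=(1,3)$ gives
\begin{equation}\label{eq:zeta}
\min\{1-b_2,\,1-b_4\}\ge u_1\ge\mu_3\zeta
\end{equation}
as long as $\al_{4,1}=1$.

If $\rho_2(1+\rho_1\rho_2)>1$, give bidder 4 the rates $(1,\kappa\mu_2,\kappa\mu_3)$. Then \eqref{eq:N1} with $(i,j)=(4,3)$ gives $\zeta\le1-\kappa$. With \eqref{eq:zeta},
\[
1-\kappa b_4=(1-\kappa)+\kappa(1-b_4)\ge(1+\kappa\mu_3)\zeta.
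\]
Either alternative of \eqref{eq:N2} gives $\zeta\ge\rho_2(1-\kappa b_4)>0$. So $\rho_2(1+\kappa\mu_3)\le1$, which is false for $\kappa$ near 1.

If $\rho_1\rho_2>1/2$, give bidder 4 the rates $(1,\kappa\mu_2,\mu_3/2)$. Then \eqref{eq:N1} with $(i,j)=(4,2)$ gives $b_2\ge\kappa$, so $\mu_3\zeta\le1-\kappa$ by \eqref{eq:zeta}. The first alternative of \eqref{eq:N2} gives $\zeta\ge1-\kappa b_4\ge(1+\kappa)\mu_3\zeta$ and $\zeta>0$, so $(1+\kappa)\mu_3\le1$. The second gives $\mu_2\zeta\ge\mu_3/2$, so $1-\kappa\ge\mu_3^2/(2\mu_2)$. Both are false for $\kappa$ near 1.

It remains to make the efficient allocation unique. Multiply by $1-\eta$ all rates of bidder 4 and all rates $\al_{i,j}$ with $j>i$. The decay bounds still hold. Only the allocation that gives slot $j$ to bidder $j$ now has welfare $\mu_1+\mu_2+\mu_3$, and all others have less. So the instance lies in $\mathcal C(\rho_1,\rho_2)$. Suppose that along some sequence $\eta\to0$ it had an efficient equilibrium without overbidding under some priority rule. Conditions \eqref{eq:N1} and \eqref{eq:N2} are closed in $(\al,b)$, so a limit point of these equilibria in $[0,1]^4$ would satisfy them at $\eta=0$. We have shown that this is impossible.
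\end{proof}

\subsection*{Proofs for Section~\ref{sec:four}}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
Absorb $\beta_i$ into the value and bid of bidder $i$. Her rates become $\tau_i,\mu_2,\dots,\mu_m$, where $\tau_i=\al_{i,1}/\beta_i\ge\mu_2$, and (ii) becomes $\tau_i(\mu_{m-1}-\mu_m)\ge\mu_m^2$. Let $m+1$ be a loser of highest value. If $n=m$, put $v_{m+1}=b_{m+1}=0$. Uniqueness of the efficient allocation gives $v_2>\dots>v_{m+1}$ and $\mu_2>\dots>\mu_m$. Take $\gamma$ and $q$ from Lemma~\ref{lem:prices}, and let $\eps\in(0,\gamma)$ be sufficiently small.

\medskip\noindent\emph{The bids.} All losers other than $m+1$ bid 0. Given $b_{m+1}\in[0,v_{m+1}]$, define $b_m,\dots,b_3$ by
\begin{equation}\label{eq:rec}
\mu_{j-1}(v_j-b_j)=\mu_j(v_j-b_{j+1})\qquad(3\le j\le m).
\end{equation}
Then $b_{j+1}<b_j<v_j$ for these $j$. If $m=2$, take $b_3=v_3$. If $m\ge3$, take $b_{m+1}=0$ provided this gives $b_m>v_{m+1}$. Otherwise choose $b_{m+1}$ so that $b_m=v_{m+1}+\eps$. This is possible by continuity, because $b_{m+1}=v_{m+1}$ gives $b_m>v_{m+1}$.

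Put $p_j=\mu_jb_{j+1}$ for $2\le j\le m$. By \eqref{eq:rec}, $p_{j-1}-p_j=v_j(\mu_{j-1}-\mu_j)=G_{j,j-1}$ for $j\ge3$. Since $p_m\le L_m$, Lemma~\ref{lem:prices} gives
\begin{equation}\label{eq:pq}
p_j\le q_j\quad\text{and}\quad p_k-p_j\le q_k-q_j\qquad(2\le k\le j\le m).
\end{equation}
For $3\le k\le m$, applying \eqref{eq:shade} to bidder $k$ and slots 1 and $k-1$ gives
\begin{equation}\label{eq:topscore}
\tau_kb_k\le p_k+G_{k1}.
\end{equation}
Let $M$ be the highest score for slot 1 among bidders $k\ge3$, or 0 if there are none. Then $M\le q_1$. Define $b_2$ by $\mu_2b_2=\max\{p_2,M-D_{12}\}+\eps$, and let $b_1=v_1$. We have $\mu_2b_2\le q_2+\eps$, so $b_2<v_2$ and $\tau_2b_2\le\mu_2b_2+G_{21}\le q_1<w_{1,1}$.

Thus nobody overbids, and $b_2>\dots>b_m>v_{m+1}$. The allocation is efficient and involves no ties. The prices are $p_1=\max\{M,\tau_2b_2\}$ and $p_2,\dots,p_m$, so the winners have positive utility.

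\medskip\noindent\emph{Deviations by a bidder $i\ne1$.} Slot 1 costs more than $q_1$, which is unprofitable by \eqref{eq:pq} and Lemma~\ref{lem:prices}. If $i$ does not take it, bidder 1 does, and the other slots are assigned in order of bids. A loser would pay at least $b_m>v_{m+1}$ per click. A winner $i$ would pay at least $p_j$ for slot $j\ge2$. Summing the differences $p_{l-1}-p_l=v_l(\mu_{l-1}-\mu_l)$, and using that the values decrease, gives $\mu_jv_i-p_j\le\mu_iv_i-p_i$. So $i$ does not gain.

\medskip\noindent\emph{Deviations by bidder 1.} Suppose that slot 1 goes to bidder $k\ne1$ and bidder 1 wins slot $j\ge2$. Then $\tau_kb_k=p_1>0$, so $k\le m+1$. We must show that bidder 1 pays at least $p_1-D_{1j}$.

If $j\ge k$, she pays $p_j$. We claim that $p_1\le p_k+G_{k1}+\eps$. For $k\ge3$ this follows from \eqref{eq:topscore}. For $k=2$, the maximum defining $b_2$ must equal $p_2$, since otherwise $\tau_2b_2\le M-D_{12}+\eps+G_{21}<M$. The claim then follows from \eqref{eq:shade}. Hence $p_1-p_k\le q_1-q_k$, and \eqref{eq:pq} gives $p_1-p_j\le q_1-q_j\le D_{1j}$.

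If $j<k$, she pays $\mu_jb_j$. For $j=2$ this exceeds $M-D_{12}=p_1-D_{12}$. So let $3\le j<k$, and put $s=\min\{k,m\}$. For $j\le l\le s$ define
\[
E_l=\sum_{i=l}^{s-1}v_i(\mu_i-\mu_{i+1})+\mu_sv_s,\qquad e_l=E_l-\mu_lb_l.
\]
Consider the allocation that gives slot 1 to bidder $k$ and slot $j$ to bidder 1, and moves bidders $j,\dots,k-1$ down by one slot (dropping bidder $m$ if $k=m+1$). It is not efficient, so
\begin{equation}\label{eq:gap}
w_{k,1}-E_j<D_{1j},
\end{equation}
with a margin that does not depend on $\eps$. For $j\le l<s$, \eqref{eq:rec} and (i) give
\[
e_l-e_{l+1}=\Big(\frac{\mu_l^2}{\mu_{l-1}}-\mu_{l+1}\Big)(v_l-b_{l+1})\le0.
\]
So $e_j\le e_s=\mu_s(v_s-b_s)$, and therefore
\[
p_1-\mu_jb_j\le(w_{k,1}-E_j)+\big[\mu_s(v_s-b_s)-\tau_k(v_k-b_k)\big].
\]
If $k\le m$, then $s=k$ and the bracket is at most 0. If $k=m+1$, then $b_{m+1}>0$, so $b_m=v_{m+1}+\eps$. In that case \eqref{eq:rec} and (ii) give
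\[
\tau_k(v_k-b_k+\eps)=\tau_k\,\frac{\mu_{m-1}-\mu_m}{\mu_m}\,(v_m-b_m)\ge\mu_m(v_m-b_m),
\]
so the bracket is at most $\tau_k\eps$. For small $\eps$, \eqref{eq:gap} now yields $p_1-\mu_jb_j\le D_{1j}$, as required.
\end{proof}

\end{document}
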